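# A SHORT PROOF OF EXACT AND STABLE RECOVERY BY TRUNCATED $L_{1-2}$ MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ma, Lou, and Huang that truncated $l_{1-2}$ minimization stably recovers sparse vectors and low-rank matrices under the restricted isometry property (RIP). A comparison of tail sums of singular values shows that the error obeys the same cone inequality as in $l_1$ minimization. One inner product then bounds the error. The argument is self-contained, treats vectors and matrices together, and needs weaker hypotheses than the original one. If the truncation level is below the sparsity $s$ or the rank $r$, it suffices that the RIP constant of order $2s$ or $2r$ be less than $1/\sqrt2$.

**Key words.** compressed sensing, rank minimization, restricted isometry property, singular value inequalities, truncated $l_{1-2}$ minimization.

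**AMS subject classifications.** 15A18, 90C26, 94A12

## 1. Introduction

We consider the recovery of a sparse vector $\bar{\mathbf x}\in\mathbb R^n$ from $\mathbf y=\mathbf A\bar{\mathbf x}+\mathbf e$, and of a low-rank matrix $\bar{\mathbf X}\in\mathbb R^{m\times n}$ from $\mathbf b=\mathcal A(\bar{\mathbf X})+\mathbf e$. Here $\mathbf A\in\mathbb R^{p\times n}$, the map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ is linear, and $\|\mathbf e\|_2\le\tau$. The classical methods minimize the $l_1$ norm [3, 2] or the nuclear norm [11]. Their guarantees are expressed through the RIP constants $\delta_k$ of $\mathbf A$ and $\rho_k$ of $\mathcal A$; see Definition 3.3.

A nonconvex alternative is the difference of the $l_1$ and $l_2$ norms [4, 13]. Ma, Lou, and Huang [7] introduced a version that leaves the $t$ leading terms unpenalized, where $t\ge0$ is an integer:

$$\|\mathbf X\|_{t,*-F}:=\sum_{i>t}\sigma_i(\mathbf X)-\Big(\sum_{i>t}\sigma_i^2(\mathbf X)\Big)^{1/2},\qquad \|\mathbf x\|_{t,1-2}:=\|\operatorname{diag}(\mathbf x)\|_{t,*-F}. \tag{1.1}$$

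The associated constrained models are

$$\min_{\mathbf x}\ \|\mathbf x\|_{t,1-2}\quad\text{subject to}\quad\|\mathbf A\mathbf x-\mathbf y\|_2\le\tau, \tag{1.2}$$

$$\min_{\mathbf X}\ \|\mathbf X\|_{t,*-F}\quad\text{subject to}\quad\|\mathcal A(\mathbf X)-\mathbf b\|_2\le\tau. \tag{1.3}$$

Their main result [7, Theorems 3.6 and 3.7] concerns a vector with at most $s$ nonzero entries or a matrix of rank at most $r$. It bounds the error of every solution by a constant times $\tau$ in two situations. Part (a) assumes $t\ge s-1$ and $\delta_{s+t+1}<1$ for vectors, and $t\ge r-1$ and $\rho_{r+t+1}<1$ for matrices. Part (b), which carries the difficulty, allows any $t$. It assumes $s,r\ge2$ and, respectively,

$$\delta_{2s+t}<\frac{\sqrt s-1}{\sqrt{2s}+\sqrt s+\sqrt2-1},\qquad \rho_{3r+3t}<\frac{\sqrt r-1}{2\sqrt{r+t}+\sqrt r+\sqrt2-1}. \tag{1.4}$$

The proof in [7] constructs an auxiliary unitarily invariant norm and applies a pinching inequality to it. It then uses a specially chosen singular value decomposition (SVD) to split the error into blocks with eight rank and orthogonality properties, and estimates the blocks by an inequality from [13]. Later analyses also work with inequalities tailored to the metric. Ge, Chen, and Ng [5] improved the RIP conditions for $l_{1-2}$ through an adapted sparse representation. Li and Zhang [6] treated matrices with $t=0$ through a finer block decomposition.

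The work closest to ours is that of Tran and Webster [12], on noiseless recovery of vectors. They showed that the null space property of $l_1$ suffices for a class of symmetric concave penalties that includes $l_{1-2}$. Their proof modifies the coordinates of the error in several stages and passes through a chain of majorizations. For $l_1$ and the nuclear norm themselves, Cai and Zhang [1] obtained the sharp threshold $1/\sqrt2$ by writing the tail of the error as a convex combination of sparse vectors.

We follow [12] in comparing the nonconvex model with $l_1$, and carry out the comparison directly on singular values. The proof has two steps.

1. For $t<r$, the $r$ largest singular values of the error account for at least half of its nuclear norm (Lemma 3.2). This conclusion involves neither $t$ nor the Frobenius term.
2. The RIP bounds every error with this property (Lemma B.1). This is the estimate of [1], which we prove without convex combinations or a decomposition of the tail into blocks.

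Besides the Cauchy–Schwarz inequality, we need only two classical singular value inequalities, whose proofs are included.

Section 2 fixes notation and illustrates the first step. Section 3 states the results and discusses their relation to earlier work, and Section 4 concludes. Appendices A and B contain the proofs.

## 2. Notation and toy example

**2.1. Notation.** For $\mathbf X\in\mathbb R^{m\times n}$ we take $m\le n$, list the singular values as $\sigma_1(\mathbf X)\ge\dots\ge\sigma_m(\mathbf X)$, and set $\sigma_i(\mathbf X):=0$ for $i>m$. The nuclear, Frobenius, and spectral norms are $\|\mathbf X\|_*$, $\|\mathbf X\|_F$, and $\|\mathbf X\|_2$. The singular values of the diagonal matrix $\operatorname{diag}(\mathbf x)$ are the sorted magnitudes of the entries of $\mathbf x$.

A vector is $s$-sparse if it has at most $s$ nonzero entries. For an index set $S$ with complement $S^c$, the vector $\mathbf x_S$ agrees with $\mathbf x$ on $S$ and vanishes elsewhere, and $\mathbf A_S$ consists of the columns of $\mathbf A$ indexed by $S$. When we select the $s$ largest entries from a list with fewer than $s$ entries, we select all of them. Throughout, $s$ and $r$ are positive integers.

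**2.2. A toy example.** We borrow the vectors

$$\bar{\mathbf x}=(1,1,0,0,0),\qquad \mathbf x=(0,0,1.5,0.5,0.1)$$

from [12]. They satisfy $\|\mathbf x\|_{0,1-2}=2.1-\sqrt{2.51}<2-\sqrt2=\|\bar{\mathbf x}\|_{0,1-2}$.

The error $\mathbf x-\bar{\mathbf x}$ has $l_1$ mass $2$ on the support of $\bar{\mathbf x}$ and mass $2.1$ off it. Thus the usual cone inequality of $l_1$ minimization fails on the support. However, the two largest entries of the error have mass $2.5$, and the others have mass $1.6$. The inequality does hold on the largest entries, and this is the only form that the RIP argument requires.

## 3. Theory of truncated $l_{1-2}$ minimization

Section 3.1 gives the cone inequality, which does not involve the measurements. Section 3.2 gives the recovery theorems.

**3.1. Preliminary results.** The first lemma recalls inequalities of Weyl and of Mirsky [8].

**Lemma 3.1.** *Let $\mathbf Y,\mathbf Z\in\mathbb R^{m\times n}$.*

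(a) *If $\operatorname{rank}(\mathbf Y-\mathbf Z)\le j$, then $\sigma_i(\mathbf Y)\ge\sigma_{i+j}(\mathbf Z)$ for all $i\ge1$.*

(b) $\|\mathbf Y-\mathbf Z\|_*\ge\sum_i|\sigma_i(\mathbf Y)-\sigma_i(\mathbf Z)|$.

**Lemma 3.2** (cone inequality). *Let $\mathbf X,\bar{\mathbf X}\in\mathbb R^{m\times n}$ with $\operatorname{rank}(\bar{\mathbf X})\le r$, and let $0\le t<r$. If $\|\mathbf X\|_{t,*-F}\le\|\bar{\mathbf X}\|_{t,*-F}$, then*

$$\sum_{i>r}\sigma_i(\mathbf X-\bar{\mathbf X})\le\sum_{i\le r}\sigma_i(\mathbf X-\bar{\mathbf X}). \tag{3.1}$$

Both lemmas are proved in Appendix A.

*Remark* 3.1. For vectors, Lemma 3.2 can be extracted from the proof of [12, Theorem 3.1]. For the nuclear norm in place of $\|\cdot\|_{t,*-F}$, the derivation of (3.1) from Mirsky's inequality is due to Oymak et al. [9, 10], and is the case $j=0$ of (A.1) below. Our additional observation is that the same derivation, applied after removing the $j$ leading singular components of $\mathbf X$, compares all the tail sums of $\mathbf X$ and $\bar{\mathbf X}$. The weights that combine these comparisons come from the linearization used in the algorithms of [13, 7].

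**3.2. Exact and stable recovery.** We use the RIP constants of [3, 11].

**Definition 3.3.** For a positive integer $k$, let $\delta_k$ and $\rho_k$ be the least nonnegative numbers for which

$$\big|\|\mathbf A\mathbf z\|_2^2-\|\mathbf z\|_2^2\big|\le\delta_k\|\mathbf z\|_2^2,\qquad \big|\|\mathcal A(\mathbf Z)\|_2^2-\|\mathbf Z\|_F^2\big|\le\rho_k\|\mathbf Z\|_F^2$$

whenever $\mathbf z$ is $k$-sparse and $\operatorname{rank}(\mathbf Z)\le k$.

The error bounds involve the increasing functions

$$c_1(\delta):=\frac{2}{\sqrt{1-\delta}}\quad(0\le\delta<1),\qquad c_2(\delta):=\frac{2\sqrt{2(1+\delta)}}{1-\sqrt2\,\delta}\quad(0\le\delta<1/\sqrt2).$$

**Theorem 3.4.** *Suppose that $\bar{\mathbf x}$ is $s$-sparse, $\|\mathbf A\bar{\mathbf x}-\mathbf y\|_2\le\tau$, and $\mathbf x$ solves* (1.2).

(a) *If $t\ge s-1$ and $\delta_{s+t+1}<1$, then $\|\mathbf x-\bar{\mathbf x}\|_2\le c_1(\delta_{s+t+1})\,\tau$.*

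(b) *Let $t$ be arbitrary and $k:=\max(2s,s+t+1)$. If $\delta_k<1/\sqrt2$, then $\|\mathbf x-\bar{\mathbf x}\|_2\le c_2(\delta_k)\,\tau$.*

**Theorem 3.5.** *Suppose that $\operatorname{rank}(\bar{\mathbf X})\le r$, $\|\mathcal A(\bar{\mathbf X})-\mathbf b\|_2\le\tau$, and $\mathbf X$ solves* (1.3).

(a) *If $t\ge r-1$ and $\rho_{r+t+1}<1$, then $\|\mathbf X-\bar{\mathbf X}\|_F\le c_1(\rho_{r+t+1})\,\tau$.*

(b) *Let $t$ be arbitrary and $k:=\max(2r,r+t+1)$. If $\rho_k<1/\sqrt2$, then $\|\mathbf X-\bar{\mathbf X}\|_F\le c_2(\rho_k)\,\tau$.*

The proofs are in Appendix B. Taking $\tau=0$ gives exact recovery.

*Remark* 3.2. These statements contain [7, Theorems 3.6 and 3.7] in full. Parts (a) are the same as there. For parts (b), the two thresholds in (1.4) are less than $\sqrt2-1$ and $1/3$, respectively, and so less than $1/\sqrt2$. Moreover, $k\le2s+t$ for vectors and $k\le3r+3t$ for matrices. Since RIP constants are nondecreasing in the order, (1.4) implies our hypotheses. The errors are then at most $c_2(\delta_{2s+t})\tau$ and $c_2(\rho_{3r+3t})\tau$.

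*Remark* 3.3. For fixed $t$, no number larger than $1/\sqrt2$ works in Theorem 3.4 (b) for all $s$. To see this we adapt the example of [1]. Let $s>t+1$ and $\beta:=\sqrt2-1$, and let $N$ be the largest integer with $N\beta<s-t-\sqrt{s-t}$. Let $\bar{\mathbf x}$ consist of $s$ ones followed by $N$ zeros, and let $\mathbf x$ consist of $s$ zeros followed by $N$ entries $\beta$. Put

$$\mathbf h:=\mathbf x-\bar{\mathbf x},\qquad \mathbf A:=(1+1/\sqrt2)^{1/2}\big(\mathbf I-\mathbf h\mathbf h^T/\|\mathbf h\|_2^2\big).$$

Then $\mathbf A\mathbf x=\mathbf A\bar{\mathbf x}$ and $\|\mathbf x\|_{t,1-2}\le N\beta<\|\bar{\mathbf x}\|_{t,1-2}$, so exact recovery fails. On the other hand, every $2s$-sparse unit vector $\mathbf z$ satisfies

$$\frac{\langle\mathbf h,\mathbf z\rangle^2}{\|\mathbf h\|_2^2}\le\frac{s(1+\beta^2)}{s+N\beta^2}\longrightarrow2\sqrt2-2\qquad(s\to\infty).$$

Since $(1+1/\sqrt2)(3-2\sqrt2)=1-1/\sqrt2$, it follows that $\delta_{2s}\le1/\sqrt2+o(1)$.

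## 4. Conclusions

The recovery theorem of Ma, Lou, and Huang rests on two alternatives. If $t\ge r-1$, every solution has rank at most $t+1$. If $t<r$, its error satisfies the cone inequality of nuclear norm minimization. In neither case does the RIP argument have to be adapted to the nonconvex metric. This removes the block decompositions from the proof and raises both thresholds in (1.4) to $1/\sqrt2$.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma* 3.1. Both arguments are standard. Part (a) follows from the formula $\sigma_i(\mathbf Y)=\min\{\|\mathbf Y-\mathbf L\|_2:\operatorname{rank}(\mathbf L)<i\}$, because $\mathbf Y-\mathbf L$ differs from $\mathbf Z$ by a matrix of rank less than $i+j$.

For (b), first let $\mathbf M,\mathbf N$ be symmetric, with eigenvalues $\lambda_i$ in decreasing order. Split $\mathbf M-\mathbf N=\mathbf P-\mathbf Q$ into its positive and negative parts. By the min–max principle, $\mathbf L:=\mathbf M+\mathbf Q=\mathbf N+\mathbf P$ satisfies $\lambda_i(\mathbf L)\ge\max(\lambda_i(\mathbf M),\lambda_i(\mathbf N))$. Hence

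$$\sum_i|\lambda_i(\mathbf M)-\lambda_i(\mathbf N)|\le\operatorname{tr}(2\mathbf L-\mathbf M-\mathbf N)=\operatorname{tr}(\mathbf P+\mathbf Q)=\|\mathbf M-\mathbf N\|_*.$$

Apply this to $\begin{bmatrix}\mathbf 0&\mathbf Y\\ \mathbf Y^T&\mathbf 0\end{bmatrix}$ and $\begin{bmatrix}\mathbf 0&\mathbf Z\\ \mathbf Z^T&\mathbf 0\end{bmatrix}$, whose eigenvalues are $\pm\sigma_i(\mathbf Y)$ and $\pm\sigma_i(\mathbf Z)$ together with $n-m$ zeros, and divide by $2$. □

*Proof of Lemma* 3.2. Let $a_i$, $\bar a_i$, and $h_i$ be the singular values of $\mathbf X$, $\bar{\mathbf X}$, and $\mathbf R:=\mathbf X-\bar{\mathbf X}$, and put $d_j:=\sum_{i>j}(a_i-\bar a_i)$. Suppose that (3.1) fails.

We first show that $d_j>0$ for $0\le j\le r$. Let $\mathbf X_j$ be the sum of the $j$ leading terms of an SVD of $\mathbf X$, and let $\mathbf B:=\mathbf X_j-\bar{\mathbf X}$. Then $\sigma_i(\mathbf B)=0$ for $i>r+j$, and $\sigma_i(\mathbf B)\ge\bar a_{i+j}$ by Lemma 3.1 (a). Apply Lemma 3.1 (b) to $\mathbf R-\mathbf B=\mathbf X-\mathbf X_j$, keeping only the terms with $i\le r-j$ or $i>r+j$:

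$$\sum_{i>j}a_i=\|\mathbf R-\mathbf B\|_*\ge\sum_{i\le r-j}(\bar a_{i+j}-h_i)+\sum_{i>r+j}h_i. \tag{A.1}$$

Since $\sum_{i\le r-j}\bar a_{i+j}=\sum_{i>j}\bar a_i$, this gives

$$d_j\ge\sum_{i>r+j}h_i-\sum_{i\le r-j}h_i=\Big(\sum_{i>r}h_i-\sum_{i\le r}h_i\Big)+\sum_{i=r-j+1}^{r}(h_i-h_{i+j})>0.$$

For $j>r$ we have $d_j=\sum_{i>j}a_i\ge0$.

Next we combine these inequalities. From $d_r>0$ we get $r<m$ and $a_{r+1}>0$. As $t<r$, the number $\nu:=(\sum_{i>t}a_i^2)^{1/2}$ exceeds $a_{r+1}$. Define $w_i:=0$ for $0\le i\le t$ and $w_i:=1-a_i/\nu$ for $t<i\le m$. These weights are nondecreasing, and $w_{r+1}>0$. Moreover,

$$\|\mathbf X\|_{t,*-F}=\sum_{i=1}^m w_ia_i,\qquad \|\bar{\mathbf X}\|_{t,*-F}\le\sum_{i=1}^m w_i\bar a_i,$$

the latter by the Cauchy–Schwarz inequality. Summation by parts now yields

$$\|\mathbf X\|_{t,*-F}-\|\bar{\mathbf X}\|_{t,*-F}\ge\sum_{i=1}^m w_i(a_i-\bar a_i)=\sum_{j=0}^{m-1}(w_{j+1}-w_j)\,d_j\ge w_{r+1}\min_{0\le j\le r}d_j>0,$$

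contrary to the hypothesis. □

## Appendix B. Proofs of Theorems 3.4 and 3.5

The estimate in the next lemma is that of Cai and Zhang [1]. We replace their sparse representation of a polytope by its dual inequality (B.1), which takes one line to verify. Pairing $\mathbf A\mathbf h$ with the image of the leading part of $\mathbf h$ is a standard device; see [2].

**Lemma B.1.** *Let $\mathbf A$ satisfy $\delta_{2s}\le\delta<1/\sqrt2$, and let $S$ index the $s$ entries of a vector $\mathbf h$ that are largest in magnitude. If $\|\mathbf h_{S^c}\|_1\le\|\mathbf h_S\|_1$ and $\|\mathbf A\mathbf h\|_2\le2\tau$, then $\|\mathbf h\|_2\le c_2(\delta)\tau$.*

*Proof.* Put $\mathbf u:=\mathbf h_S$ and $\alpha:=\|\mathbf u\|_2/\sqrt s$. The choice of $S$ gives $\|\mathbf h_{S^c}\|_\infty\le\alpha$, and the hypothesis gives $\|\mathbf h_{S^c}\|_1\le s\alpha$. Thus $\|\mathbf h_{S^c}\|_2^2\le s\alpha^2=\|\mathbf u\|_2^2$, and so $\|\mathbf h\|_2\le\sqrt2\|\mathbf u\|_2$.

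Let $\mathbf v:=(\mathbf I-\mathbf A^T\mathbf A)\mathbf u$, and let $T\subseteq S^c$ index the $s$ largest of the numbers $|v_i|$, $i\in S^c$. Let $\theta$ be the smallest of the selected numbers if $|T|=s$, and $\theta:=0$ otherwise. Then

$$\langle\mathbf v,\mathbf h_{S^c}\rangle\le\sum_{i\in T}(|v_i|-\theta)|h_i|+\theta\|\mathbf h_{S^c}\|_1\le\alpha(\|\mathbf v_T\|_1-s\theta)+\theta s\alpha=\alpha\|\mathbf v_T\|_1, \tag{B.1}$$

and the right side is at most $\|\mathbf u\|_2\|\mathbf v_T\|_2$.

The set $W:=S\cup T$ has at most $2s$ elements, so the symmetric matrix $\mathbf I-\mathbf A_W^T\mathbf A_W$ has spectral norm at most $\delta$. Since $\mathbf u$ is supported in $W$, we have $\|\mathbf v_W\|_2\le\delta\|\mathbf u\|_2$. Therefore

$$\|\mathbf u\|_2^2-\langle\mathbf A\mathbf u,\mathbf A\mathbf h\rangle=\langle\mathbf v,\mathbf h\rangle\le(\|\mathbf v_S\|_2+\|\mathbf v_T\|_2)\|\mathbf u\|_2\le\sqrt2\,\delta\|\mathbf u\|_2^2.$$

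As $\langle\mathbf A\mathbf u,\mathbf A\mathbf h\rangle\le2\tau\sqrt{1+\delta}\,\|\mathbf u\|_2$, we obtain $(1-\sqrt2\delta)\|\mathbf u\|_2\le2\tau\sqrt{1+\delta}$. Together with $\|\mathbf h\|_2\le\sqrt2\|\mathbf u\|_2$, this proves the lemma. □

*Proof of Theorem* 3.5. Put $\mathbf R:=\mathbf X-\bar{\mathbf X}$. Since $\bar{\mathbf X}$ is feasible and $\mathbf X$ is optimal, we have $\|\mathcal A(\mathbf R)\|_2\le2\tau$ and $\|\mathbf X\|_{t,*-F}\le\|\bar{\mathbf X}\|_{t,*-F}$.

For (a) we argue as in [7]. The assumption $t\ge r-1$ gives $\|\bar{\mathbf X}\|_{t,*-F}=0$, so $\sum_{i>t}\sigma_i(\mathbf X)\le(\sum_{i>t}\sigma_i^2(\mathbf X))^{1/2}$. Squaring shows that $\sigma_{t+1}(\mathbf X)\sigma_{t+2}(\mathbf X)=0$, that is, $\operatorname{rank}(\mathbf X)\le t+1$. Hence $\operatorname{rank}(\mathbf R)\le r+t+1$ and $(1-\rho_{r+t+1})\|\mathbf R\|_F^2\le4\tau^2$.

If $t\ge r$, then (b) follows from (a), because $k=r+t+1$ and $c_1\le c_2$ on $[0,1/\sqrt2)$. Let $t<r$, so that $k=2r$. Take an SVD $\mathbf R=\sum_{i=1}^m h_i\mathbf p_i\mathbf q_i^T$ and, as in [10], define $\mathbf A\in\mathbb R^{p\times m}$ by

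$$\mathbf A\mathbf z:=\mathcal A\Big(\sum_{i=1}^m z_i\mathbf p_i\mathbf q_i^T\Big).$$

The matrix in parentheses has Frobenius norm $\|\mathbf z\|_2$, and its rank is the number of nonzero entries of $\mathbf z$. Thus $\mathbf A$ satisfies $\delta_{2r}\le\rho_{2r}$, and $\|\mathbf A\mathbf h\|_2=\|\mathcal A(\mathbf R)\|_2\le2\tau$. By Lemma 3.2, the vector $\mathbf h$ satisfies the remaining hypothesis of Lemma B.1 with $s=r$. Hence $\|\mathbf R\|_F=\|\mathbf h\|_2\le c_2(\rho_{2r})\tau$. □

*Proof of Theorem* 3.4. Put $\mathbf h:=\mathbf x-\bar{\mathbf x}$, $\mathbf X:=\operatorname{diag}(\mathbf x)$, and $\bar{\mathbf X}:=\operatorname{diag}(\bar{\mathbf x})$. Again $\|\mathbf A\mathbf h\|_2\le2\tau$ and $\|\mathbf X\|_{t,*-F}\le\|\bar{\mathbf X}\|_{t,*-F}$.

If $t\ge s-1$, the rank argument above shows that $\mathbf h$ is $(s+t+1)$-sparse, so $(1-\delta_{s+t+1})\|\mathbf h\|_2^2\le4\tau^2$. This proves (a), and also (b) for $t\ge s$. If $t<s$, then Lemma 3.2 with $r=s$ gives $\|\mathbf h_{S^c}\|_1\le\|\mathbf h_S\|_1$ for the set $S$ of Lemma B.1, and that lemma proves (b). □

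## REFERENCES

[1] T. T. Cai and A. Zhang, *Sparse representation of a polytope and recovery of sparse signals and low-rank matrices*, IEEE Trans. Inf. Theory, 60 (2014), pp. 122–132.

[2] E. J. Candès, *The restricted isometry property and its implications for compressed sensing*, C. R. Acad. Sci. Paris, Ser. I, 346 (2008), pp. 589–592.

[3] E. J. Candès and T. Tao, *Decoding by linear programming*, IEEE Trans. Inf. Theory, 51 (2005), pp. 4203–4215.

[4] E. Esser, Y. Lou, and J. Xin, *A method for finding structured sparse solutions to nonnegative least squares problems with applications*, SIAM J. Imaging Sci., 6 (2013), pp. 2010–2046.

[5] H. Ge, W. Chen, and M. K. Ng, *New restricted isometry property analysis for $\ell_1-\ell_2$ minimization methods*, SIAM J. Imaging Sci., 14 (2021), pp. 530–557.

[6] Y. Li and L. Zhang, *RIP-based performance guarantee for low rank matrix recovery via $L_{*-F}$ minimization*, arXiv:2308.03642, (2023).

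[7] T.-H. Ma, Y. Lou, and T.-Z. Huang, *Truncated $l_{1-2}$ models for sparse recovery and rank minimization*, SIAM J. Imaging Sci., 10 (2017), pp. 1346–1380. Statements and numbering are cited from the preprint, UCLA CAM Report 16-68.

[8] L. Mirsky, *Symmetric gauge functions and unitarily invariant norms*, Quart. J. Math., 11 (1960), pp. 50–59.

[9] S. Oymak and B. Hassibi, *New null space results and recovery thresholds for matrix rank minimization*, arXiv:1011.6326, (2010).

[10] S. Oymak, K. Mohan, M. Fazel, and B. Hassibi, *A simplified approach to recovery conditions for low rank matrices*, arXiv:1103.1178, (2011).

[11] B. Recht, M. Fazel, and P. A. Parrilo, *Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization*, SIAM Rev., 52 (2010), pp. 471–501.

[12] H. Tran and C. Webster, *A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations*, arXiv:1710.07348, (2017).

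[13] P. Yin, Y. Lou, Q. He, and J. Xin, *Minimization of $l_{1-2}$ for compressed sensing*, SIAM J. Sci. Comput., 37 (2015), pp. A536–A563.
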